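# Privacy Amplification under Unlimited Synthetic Data Release Is Governed by an Effective Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear generator with Gaussian-perturbed parameters can leak less through its samples than through its parameters, however many samples are published. Pierquin et al. (2026) proved this with upper bounds that depend on the Frobenius norm $R$ of the parameters and lose their force when $R^2$ is much larger than the model width $d$. We prove upper and lower bounds for *every* pair of parameters, with no assumption on norm, rank or dimensions. The Rényi privacy loss is an explicit quadratic form in the difference of the two Gram matrices, regularized by an *effective width* that solves a scalar equation in the singular values. The bounds match up to dimension-free constants and an arbitrarily small relative change of the noise variance. They reveal a phase transition: for bounded changes of the parameters and their Gram matrix, the loss is $O(1/d)$ up to $R=(1-\varepsilon)d$ and can be of constant order at $R=(1+\varepsilon)d$. The upper bound comes from an exactly solvable recursion over orthogonal subgroups, and the lower bound from determinantal test statistics.

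## 1 Introduction

Synthetic records drawn from a differentially private generator inherit its guarantee. If the generator stays hidden, the records may be much more private than that. Pierquin et al. (2025) established this amplification for small releases from a linear model.

Pierquin et al. (2026), cited below as [PBTB], removed the restriction on the release size. They showed that an unlimited release amounts to one non-central Wishart matrix. They bounded the amplification factor by $2R^2/(2R^2+d-1)$ for infinitesimal sensitivity, and by $O(d^{-1/2})$ for fixed sensitivity and norm. They also showed that there is no worst-case amplification over all parameters. These results do not say which generators of large norm are protected. *How much does an unlimited release leak about a given pair of parameters?*

Our contributions are the following.

- We give a **two-sided formula for the Rényi privacy loss of every pair** (Theorem 5.3), with constants independent of the dimensions and of the size of the parameters.
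- We prove the corresponding **two-sided formula for the Fisher information of non-central Wishart distributions** (Theorem 5.2). An explicit form of the upper bound implies that of [PBTB] in all cases (Theorem 5.1).
- We identify a **sharp phase transition** at Frobenius radius $d$ (Corollary 6.1). As a by-product we obtain explicit certificates, one of which recovers the local rate of [PBTB] globally (Corollary 5.4).

The proofs are in the appendices.

The conceptual message is that **amplification is governed by the number of weak directions of the generator**. Strong directions help an adversary to undo the hidden rotation of the latent space. When there are enough of them, they also expose the directions in which the generator is small.

The same statistical model appears in orbit recovery. Bandeira et al. (2017) and Pumir et al. (2021) bound its divergences to obtain rates in the noise level for normalized signals, whereas we track the whole spectrum uniformly in the dimensions. For scalar outputs, Fisher information bounds are due to Idier and Collewet (2014). Min and Shen (2026) study the complementary question of release size for generators of fixed dimension trained by noisy SGD.

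## 2 Setting and Overview of the Results

**The mechanism.** Adjacent datasets produce parameters $v,w\in\mathbb R^{d\times k}$ with $\|v-w\|_F\le\Delta$. The curator publishes $Z(v+N)$ or $Z(w+N)$, where $Z\in\mathbb R^{n_{\rm syn}\times d}$ and $N\in\mathbb R^{d\times k}$ are independent, hidden, standard Gaussian matrices. Privacy is measured by $D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$ for $\alpha>1$ (Mironov, 2017).

Let $P_\theta$ be the law of $Y=(\theta+N)^\top(\theta+N)$. By [PBTB, Propositions 4.1 and 4.2], the privacy loss of the release is at most $D_\alpha(P_v,P_w)$ and converges to it as $n_{\rm syn}\to\infty$. Publishing the model costs $\alpha\|v-w\|_F^2/2$. The amplification factor $\eta$ is the ratio of $D_\alpha(P_v,P_w)$ to this cost.

The score of $P_\theta$ in a direction $H$ is $S=\mathbb E[\langle H,N\rangle\mid Y]$, and the Fisher information is $I(\theta)[H]=\mathbb ES^2$. We write $\dot\Omega=\theta^\top H+H^\top\theta$. The letters $c,C$ denote positive absolute constants.

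**The two quantities in the formula.** Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $\theta\theta^\top$. Put $\omega_j=0$ for $j>d$, and $s_j=\sqrt{\omega_j}$.

**Definition 2.1 (Effective width).** For $t>0$,
$$\kappa_t(\theta)=\min\Big\{\kappa\ge1:\ t\sum_{i=1}^d\frac1{\omega_i+\kappa}\le1\Big\}.$$

When $\kappa_1>1$, it solves $\kappa=\sum_i\kappa/(\omega_i+\kappa)$, so it is a soft count of the directions with $\omega_i\lesssim\kappa$. The width is nondecreasing in $t$. The definition and Jensen's inequality give
$$\max\{td-\|\theta\|_F^2/d,\ t(d-\operatorname{rank}\theta)\}\le\kappa_t(\theta)\le\max\{1,td\}.\tag{1}$$

**Definition 2.2 (Regularized Gram form).** For $\kappa>0$ and a symmetric $k\times k$ matrix $E$, written in an eigenbasis of $\theta^\top\theta$,
$$\mathcal Q_\kappa(\theta;E)=\sum_{j,l}\frac{E_{jl}^2}{2(\omega_j+\omega_l+\kappa)}=\sup_{B=B^\top\ne0}\frac{\langle B,E\rangle^2}{4\|\theta B\|_F^2+2\kappa\|B\|_F^2}.\tag{2}$$

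This is the Bures–Wasserstein metric tensor at $\theta^\top\theta+\frac\kappa2I$ (Bhatia et al., 2019).

**The main result in brief.** For fixed $\alpha$, $\Delta$ and $\varepsilon$, uniformly in $d,k,v,w$,
$$\mathcal Q_{\kappa_{1+\varepsilon}(w)}(w;v^\top v-w^\top w)\ \lesssim\ D_\alpha(P_v,P_w)\ \lesssim\ \mathcal Q_{\kappa_{1-\varepsilon}(w)}(w;v^\top v-w^\top w).$$

| | [PBTB] | This paper |
|---|---|---|
| Upper bound depends on | Frobenius norm | spectrum and direction of change |
| Lower bound for a given pair | $k=1$, $\Delta\to0$ | all $d,k,\Delta$ |
| Bounded norm, fixed $\Delta$ | $O(d^{-1/2})$ | $O(d^{-1})$ |
| Radius with vanishing loss, for bounded Gram change | $R=o(\sqrt d)$ | $R\le(1-\varepsilon)d$, which is sharp |

## 3 From Scores to Rényi Divergences

Fisher information alone does not control Rényi divergences [PBTB, Appendix C.3]. The cumulant function of the score does.

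**Proposition 3.1 (Path criterion).** Let $(\theta_s)_{s\in[0,1]}$ be a $C^1$ path. Let $S_s$ be the score of $P_{\theta_s}$ in the direction $\dot\theta_s$, and let $\psi_s(u)=\log\mathbb Ee^{uS_s}$. Then
$$D_\alpha(P_{\theta_1},P_{\theta_0})\le\alpha\int_0^1\frac{\psi_s(\alpha-s)}{(\alpha-s)^2}\,ds.\tag{3}$$
In particular, if $\|\dot\theta_s\|_F\le\Delta$, $p>2$ and $q=p/(p-2)$, then
$$D_\alpha(P_{\theta_1},P_{\theta_0})\le\frac\alpha2e^{q\alpha^2\Delta^2/2}\int_0^1\|S_s\|_p^2\,ds.\tag{4}$$

The proof is the varying-exponent argument used for Harnack inequalities (Arnaudon et al., 2009; Guillin and Wang, 2011). We will need $p$ arbitrarily close to $2$ in order to locate the threshold exactly.

## 4 From Gram Statistics to Invariant Polynomials

Appending zero columns to the parameters changes no score or divergence, because the conditional law of the new Gram entries given $Y$ does not depend on the parameter. Orthogonal changes of basis are also harmless. We may therefore assume $k\ge d$ and $\theta=\sum_{i\le d}s_ie_ie_i^\top$ whenever convenient.

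A polynomial $f$ on $\mathbb R^{d\times k}$ is *invariant* if $f(UX)=f(X)$ for all $U\in O(d)$. By the first fundamental theorem for $O(d)$, these are the polynomials in $X^\top X$. They are dense in $L^p(P_\theta)$ for $1\le p<\infty$, since $P_\theta$ has an exponential moment. The heat transform $f\mapsto g$, with $g(X)=\mathbb Ef(X+N)$, is a bijection of the invariant polynomials, and
$$\mathbb E[fS]=\langle\nabla g(\theta),H\rangle.\tag{5}$$

Let $\mathcal Z$ have i.i.d. standard complex Gaussian entries. For any real polynomial $g$ define the Hilbert norm
$$\|g\|_{(t)}^2=\sum_\beta\frac{t^{|\beta|}}{\beta!}\big(\partial^\beta g(\theta)\big)^2=\mathbb E|g(\theta+\sqrt t\,\mathcal Z)|^2 ,$$
summing over components for vectors and matrices. The Hermite expansion of $f(\theta+N)$ is $\sum_\beta\partial^\beta g(\theta)\mathrm{He}_\beta(N)/\beta!$. Nelson's theorem (1973) states that multiplying the degree-$m$ component by $\rho^m$ is a contraction from $L^p$ to $L^q$ when $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. Hence, with $L^p$ norms taken under $P_\theta$,
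$$\|g\|_{(t)}\le\|f\|_{1+t}\quad(0<t\le1),\qquad\|f\|_{1+t}\le\|g\|_{(t)}\quad(t\ge1).\tag{6}$$

**A constraint on every attack.** Each column $y$ of $\nabla g$ is *equivariant*: $y(UX)=Uy(X)$. For $l\le d$, let $\Gamma$ have the gamma law with shape $\max\{1,\omega_l/t\}$ and scale $t$, and set
$$\phi_l(t)=\frac{\mathbb E\big[\Gamma\prod_{i\in[d]\setminus l}(\Gamma+\omega_i)\big]}{\mathbb E\big[\prod_{i\in[d]\setminus l}(\Gamma+\omega_i)\big]},\qquad\Phi_l(t)=\int_0^t\phi_l(u)\,du.$$
Put $\Phi_l=0$ for $l>d$.

**Proposition 4.1 (Equivariant fields).** If $\omega_d>0$, every equivariant polynomial $y:\mathbb R^{d\times k}\to\mathbb R^d$ satisfies
$$\|y\|_{(t)}^2\ge\sum_{l=1}^d\phi_l(t)\,\frac{y_l(\theta)^2}{\omega_l}.$$

The starting point is the idea in [PBTB, Appendix E] that rotation invariance ties the first Hermite coefficient to the second. We iterate it along all chains of coordinate subgroups of $O(d)$, which brings in the higher coefficients.

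**A matching attack.** Fix $\kappa\ge1$. For $j,l\in[k]$, put $a_{jl}=\max\{\omega_j,\omega_l\}+\kappa$ and $T=[d]\setminus\{j,l\}$. With $W=X^\top X$, define
$$g_{jl}(X)=\frac1{\prod_{i\in T}(\omega_i+a_{jl})}\det\begin{pmatrix}W_{jl}-\omega_j\mathbf 1_{j=l}&W_{jT}\\W_{Tl}&W_{TT}+a_{jl}I\end{pmatrix}.\tag{7}$$
Up to a determinant factor, this is a Gram entry after ridge regression on the columns in $T$. For symmetric $B$, let $g_B=\sum_{j,l}B_{jl}g_{jl}$.

**Proposition 4.2 (Determinantal statistics).** Let $t\in[1,2]$ and $\delta\in(0,1)$ satisfy $t\sum_{i\le d}(\omega_i+\kappa)^{-1}\le1-\delta$. Then
$$\|g_B\|_{(t)}^2\le C\delta^{-8}\sum_{j,l}a_{jl}B_{jl}^2.$$

The proof adapts the Grassmann duality method for characteristic polynomials (Brézin and Hikami, 2007; Liu and Zhang, 2022). Sums of this form also describe the spectrum of deformed non-Hermitian random matrices (Bordenave and Capitaine, 2016).

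## 5 Two-Sided Amplification Bounds for Linear Generators

We begin with bounds that contain no unspecified constant. Write $r(\theta)^2=\omega_1+\omega_2$.

**Theorem 5.1 (Score bounds).** For all $d,k,\theta,H$ and $t\in(0,1]$,
$$\|S\|_{1+1/t}^2\le\sum_{\min(j,l)\le d}\frac{\dot\Omega_{jl}^2}{2(\Phi_j(t)+\Phi_l(t))}.\tag{8}$$
Consequently, for every $p\ge2$:

1. If $d\ge2$, then $\displaystyle\|S\|_p^2\le(p-1)^2\frac{2r(\theta)^2}{2r(\theta)^2+d-1}\|H\|_F^2$.
2. If $k<d$, then $\|S\|_p^2\le(p-1)^2\mathcal Q_{d-k}(\theta;\dot\Omega)$.

Moreover, $I(\theta)[H]\ge\mathcal Q_d(\theta;\dot\Omega)$ always holds.

At $p=2$, part 1 is [PBTB, Theorem 5.1] with the sum of all squared singular values replaced by the sum of the two largest. Part 2 and the last assertion determine the Fisher information of every wide generator within a factor $d/(d-k)$. For general shapes, $d$ must be replaced by the effective width.

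**Theorem 5.2 (Fisher information of non-central Wishart distributions).** For all $d,k\ge1$, all $\theta,H$ and all $\varepsilon\in(0,\frac12]$,
$$c\,\varepsilon^8\,\mathcal Q_{\kappa_{1+\varepsilon}(\theta)}(\theta;\dot\Omega)\le I(\theta)[H]\le\frac7\varepsilon\,\mathcal Q_{\kappa_{1-\varepsilon}(\theta)}(\theta;\dot\Omega).$$

The main theorem extends this to arbitrary sensitivity.

**Theorem 5.3 (Privacy loss of an unlimited release).** Let $d,k\ge1$, $\alpha>1$ and $\varepsilon\in(0,\frac12]$. Let $v,w\in\mathbb R^{d\times k}$ satisfy $\|v-w\|_F\le\Delta$, and put $E=v^\top v-w^\top w$. Then
$$\boxed{\ \frac\alpha K\,\mathcal Q_{\kappa_{1+\varepsilon}(w)}(w;E)\le D_\alpha(P_v,P_w)\le K\alpha\,\mathcal Q_{\kappa_{1-\varepsilon}(w)}(w;E)\ }$$
where $K=C\varepsilon^{-8}e^{C\alpha^2\Delta^2/\varepsilon}$.

By (1), both widths are of order $d$ when $\operatorname{rank}w\le d/2$ or $\|w\|_F\le d/2$. In those cases the two sides agree up to constants.

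In general, the gap between the widths corresponds to a small change of noise. Raising the noise variance to $\sigma^2=\frac{1+\varepsilon}{1-\varepsilon}$ replaces $(v,w)$ by $(v/\sigma,w/\sigma)$, and $\sigma^2\kappa_{1-\varepsilon}(w/\sigma)\ge\kappa_{1+\varepsilon}(w)$. So, for every pair, the upper bound at variance $\sigma^2$ is at most $K^2$ times the true loss at variance $1$.

For accounting, the following special cases have better constants.

**Corollary 5.4 (Explicit certificates).** Let $r=\max\{r(v),r(w)\}$, and let $\mu^2$ be either
$$\frac{2r^2\Delta^2}{2r^2+d-1}\quad(\text{if }d\ge2)\qquad\text{or}\qquad\max_{\theta\in\{v,w\}}\mathcal Q_{d-k}(\theta;E)\quad(\text{if }k<d).$$
If $3\alpha\mu<1$, then $\displaystyle D_\alpha(P_v,P_w)\le\frac{\alpha\mu^2}{2(1-3\alpha\mu)}$.

The second choice is at most $\|E\|_F^2/(2(d-k))$, which involves neither a norm bound nor $\Delta$. In that regime the release contains an additive central Wishart matrix, a mechanism whose $(\varepsilon,\delta)$-privacy was studied by Sheffet (2015).

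## 6 A Phase Transition

**Corollary 6.1 (The critical radius is $d$).** Fix $\alpha>1$ and $\Delta,\rho>0$. Implied constants below depend only on these.

1. If $\rho<1$, every pair with $\|w\|_F^2\le\rho d^2$ and $\|v-w\|_F\le\Delta$ satisfies $D_\alpha(P_v,P_w)=O(\|E\|_F^2/d)$.
2. Let $k=d$, $w=\operatorname{diag}(\sqrt{\rho d},\dots,\sqrt{\rho d},1)$ and $v=w+\Delta e_de_d^\top$, so that $\|E\|_F=2\Delta+\Delta^2$. As $d\to\infty$,
$$\eta=\Theta(1/d)\ \text{ if }\rho<1,\qquad\eta=\Theta(1)\ \text{ if }\rho>1.$$

In part 2, the only column that differs between $v$ and $w$ does not depend on $\rho$. The transition is caused entirely by the columns that the two generators share. The factor $2R^2/(2R^2+d-1)$ equals $1-O(1/d)$ on both sides of it.

Large norm alone does not destroy the protection. If half of the $\omega_i(w)$, $i\le d$, are at most $d/8$, then $\kappa_{1/2}(w)\ge d/8$. The conclusion of part 1 then holds however large the others are. This is consistent with [PBTB, Proposition 4.3], whose extremal pairs have $\|E\|_F\to\infty$.

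## 7 Conclusion and limitations

The leakage of an unlimited release is a Bures–Wasserstein quadratic form regularized by the effective width. The upper bounds apply to every release size, and they give Rényi differential privacy once maximized over adjacent pairs. The lower bounds concern the unlimited release.

The constant $K$ is not optimized and grows exponentially in $\alpha^2\Delta^2/\varepsilon$. We locate the threshold but do not resolve its critical window, such as $\rho=1$ in Corollary 6.1. As in [PBTB], the generator is linear and trained with output perturbation.

## References

- Arnaudon, Thalmaier, Wang (2009). Gradient estimates and Harnack inequalities on non-compact Riemannian manifolds. *Stochastic Process. Appl.*
- Bandeira, Rigollet, Weed (2017). Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
- Bhatia, Jain, Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*
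- Bordenave, Capitaine (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.*
- Brézin, Hikami (2007). Intersection theory from duality and replica. arXiv:0708.2210.
- Ge, Jin, Zheng (2017). No spurious local minima in nonconvex low rank problems. *ICML.*
- Guillin, Wang (2011). Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. arXiv:1103.2817.
- Idier, Collewet (2014). Properties of Fisher information for Rician distributions and consequences in MRI. Preprint.
- Liu, Zhang (2022). Phase transition of eigenvalues in deformed Ginibre ensembles. arXiv:2204.13171.
- Min, Shen (2026). Privacy and release size in synthetic data: optimal disclosure power. arXiv:2612.18601.
- Mironov (2017). Rényi differential privacy. *CSF.*
- Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- Pierquin, Bellet, Tommasi, Boussard (2025). Privacy amplification through synthetic data: insights from linear regression. *ICML.*
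- [PBTB] Pierquin, Bellet, Tommasi, Boussard (2026). Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.
- Pumir, Singer, Boumal (2021). The generalized orthogonal Procrustes problem in the high noise regime. *Inf. Inference.*
- Sheffet (2015). Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.
- van Erven, Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory.*

# Appendix

## A From Scores to Rényi Divergences

### A.1 Proof of Proposition 3.1

Write $\mathbb E_s$ for expectation under $P_{\theta_s}$. For a bounded measurable function $f$ of $Y$, put $u=\alpha-s$ and $h(s)=u^{-1}\log\mathbb E_se^{uf}$. Let $\nu$ be the probability measure proportional to $e^{uf}P_{\theta_s}$. Differentiating the Gaussian integral and applying the Gibbs variational inequality gives
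$$h'(s)=\frac{u\,\mathbb E_\nu S_s-\mathrm{KL}(\nu,P_{\theta_s})}{u^2}\le\frac{\psi_s(u)}{u^2}.$$
Take $f$ to be $\log L$ clipped to $[-n,n]$, where $L=dP_{\theta_1}/dP_{\theta_0}$. Post-processing gives $\mathbb E_0L^\alpha<\infty$. By dominated convergence, as $n\to\infty$,
$$h(1)-h(0)\to\Big(\frac1{\alpha-1}-\frac1\alpha\Big)\log\mathbb E_0L^\alpha=\frac{D_\alpha(P_{\theta_1},P_{\theta_0})}\alpha.$$
This proves (3).

Conditional Jensen gives $\mathbb Ee^{\lambda S_s}\le e^{\lambda^2\Delta^2/2}$. Since $\mathbb ES_s=0$, Taylor's formula and Hölder's inequality yield
$$\psi_s(u)\le u^2\int_0^1(1-x)\,\mathbb E[S_s^2e^{xuS_s}]\,dx\le\frac{u^2}2\|S_s\|_p^2\,e^{qu^2\Delta^2/2}.$$
This proves (4). ∎

## B From Gram Statistics to Invariant Polynomials

### B.1 The recursion

Fix $l\le d$ and $a>0$. For $T\subset[d]\setminus l$ define
$$\gamma_a(\emptyset)=a,\qquad\gamma_a(T)=a+\sum_{i\in T}\frac{\gamma_a(T\setminus i)}{\gamma_a(T\setminus i)+\omega_i}.\tag{9}$$

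**Lemma B.1.** For $a=\max\{1,\omega_l\}$, we have $\phi_l(1)=\gamma_a([d]\setminus l)$. Let $m_l=\sum_{i\in[d]\setminus l}\omega_l/(\omega_l+\omega_i)$, with $0/0=1$. For all $t>0$,
$$\max\{t,\omega_l\}+tm_l\le\phi_l(t)\le\omega_l+td,\qquad t\sum_{i=1}^d\frac1{\omega_i+2\phi_l(t)}\le1.\tag{10}$$

*Proof.* Let $\pi_T(x)=\prod_{i\in T}(x+\omega_i)$, and let $\Gamma$ be gamma with any shape $a>0$ and scale $1$. Integration by parts gives
$$\mathbb E[\Gamma\pi_T(\Gamma)]=a\,\mathbb E\pi_T(\Gamma)+\sum_{i\in T}\mathbb E[\Gamma\pi_{T\setminus i}(\Gamma)].$$
Divide by $\mathbb E\pi_T(\Gamma)=\mathbb E[(\Gamma+\omega_i)\pi_{T\setminus i}(\Gamma)]$. The ratio $\mathbb E[\Gamma\pi_T(\Gamma)]/\mathbb E\pi_T(\Gamma)$ then satisfies (9), so it equals $\gamma_a(T)$.

Since $\phi_l(t)$ is $t$ times the value of $\phi_l(1)$ for the spectrum $\omega/t$, it suffices to prove (10) at $t=1$. The first two inequalities follow from (9) and $\gamma_a\ge a$.

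For the third, let $T=[d]\setminus l$. The density proportional to $xe^{-x}\pi_T(x)$ has mean $\gamma_2(T)$ and vanishes at $0$ and $\infty$. Integrating its derivative and using Jensen's inequality,
$$1=\mathbb E\Big[\frac1x+\sum_{i\in T}\frac1{x+\omega_i}\Big]\ge\sum_{i=1}^d\frac1{\gamma_2(T)+\omega_i}.$$
Finally, $\gamma_2(T)\le2\gamma_a(T)$ for $a\ge1$, by induction in (9). ∎

### B.2 Proof of Proposition 4.1

Rescaling $X$ reduces the claim to $t=1$, and we omit the index on the norm. Fix $l$, and write $\gamma=\gamma_a$ with $a=\max\{1,\omega_l\}$.

**Claim.** Let $T\subset[d]\setminus l$. Suppose the polynomial $y:\mathbb R^{d\times k}\to\mathbb R^{T\cup\{l\}}$ is equivariant under the orthogonal group of the rows $T\cup\{l\}$. Then $\|y\|^2\ge\gamma(T)x^2$, where $x=y_l(\theta)/s_l$.

*The component $l$.* Let $h(z)=y_l(\theta+ze_le_l^\top)$. At $z=-s_l$, row $l$ of the argument vanishes, so reflection in that row gives $h(-s_l)=0$. Applying Cauchy–Schwarz to the Taylor expansion of $h$ at $0$,
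$$h(0)^2\le\big(\|y_l\|^2-h(0)^2\big)(e^{\omega_l}-1).$$
Hence $\|y_l\|^2\ge h(0)^2/(1-e^{-\omega_l})\ge ax^2$. This proves the claim for $T=\emptyset$. We continue by induction on $|T|$.

*A component $i\in T$.* Let $X^{(i)}$ be $X$ with column $i$ reset to $s_ie_i$. Define
$$z_j(X)=(\partial_{ji}y_i)(X^{(i)}),\qquad j\in(T\setminus i)\cup\{l\}.$$
The orthogonal group of these rows fixes $e_i$ and leaves $y_i$ invariant. So $z$ is equivariant under that group.

In the Taylor expansion of $y_i$ at $\theta$, the monomials of degree exactly one in column $i$ contribute at least $\|z\|^2$ to $\|y_i\|^2$. The monomial $X_{il}$ is not among them. Put $u=\partial_{il}y_i(\theta)$ and $x'=z_l(\theta)/s_l$. The induction hypothesis gives
$$\|y_i\|^2\ge u^2+\gamma(T\setminus i)\,x'^2 .$$

Now differentiate $y(e^{\tau A}\theta)=e^{\tau A}y(\theta)$ at $\tau=0$, with $A=e_ie_l^\top-e_le_i^\top$. Component $i$ reads
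$$s_l\,\partial_{il}y_i(\theta)-s_i\,\partial_{li}y_i(\theta)=y_l(\theta),$$
that is, $x=u-s_ix'$. By Cauchy–Schwarz,
$$\|y_i\|^2\ge\frac{\gamma(T\setminus i)}{\gamma(T\setminus i)+\omega_i}\,x^2.$$
Summing over the components and using (9) proves the claim.

**All $l$ at once.** Let $y$ be $O(d)$-equivariant. Let $\sigma$ be a $k\times k$ diagonal sign matrix, with leading $d\times d$ block $\bar\sigma$. Since
$$(\theta+\mathcal Z)\sigma=\bar\sigma(\theta+\bar\sigma\mathcal Z\sigma),\tag{11}$$
the substitution $X\mapsto X\sigma$ is an isometry on equivariant polynomials, and also on invariant ones.

With $\sigma$ uniform, put $y^{(l)}(X)=\mathbb E_\sigma[\sigma_{ll}\,y(X\sigma)]$. These fields are equivariant, and they are the orthogonal projections of $y$ onto distinct characters of the sign group. Also $y^{(l)}(\theta)=y_l(\theta)e_l$. Bessel's inequality, the claim and Lemma B.1 give
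$$\|y\|^2\ge\sum_l\|y^{(l)}\|^2\ge\sum_l\phi_l(1)\,y_l(\theta)^2/\omega_l.\qquad∎$$

### B.3 A determinant inequality

**Lemma B.2.** Let $X=\operatorname{diag}(s_1,\dots,s_n)+\sqrt t\,\mathcal Z$ be $n\times n$, with $\omega_i=s_i^2$ in any order. Let $b,\tilde b>0$, and let $A,\tilde A$ be real diagonal matrices with $|A_i|\le b$ and $|\tilde A_i|\le\tilde b$. If $\xi$ is gamma with shape $4$ and scale $t$, then
$$\Big|\mathbb E\det(X^\top X+bA)\,\overline{\det(X^\top X+\tilde b\tilde A)}\Big|\le\mathbb E\prod_{i=1}^n\Big[|\omega_i+bA_i||\omega_i+\tilde b\tilde A_i|+(\omega_i+b\tilde b)\xi+\frac{\xi^2}4\Big].$$

*Proof.* We have $\det(X^\top X+bA)=\det\begin{pmatrix}bI&X\\-X^\top&A\end{pmatrix}$. Introduce anticommuting generators $\psi_i^p,\chi_i^p$ for $i\in[n]$ and $p\in\{1,2\}$. Up to a sign fixed by their ordering, this determinant is the top coefficient of
$$\exp\Big(\sum_i(b\,\psi_i^1\psi_i^2+A_i\chi_i^2\chi_i^1)+\sum_{i,j,p}X_{ij}\psi_i^p\chi_j^p\Big).$$
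Represent the conjugate determinant in the same way, with new generators $\tilde\psi,\tilde\chi$.

For even nilpotent elements $u,\tilde u$ and a centered complex Gaussian $z$ of variance $t$, we have $\mathbb Ee^{zu+\bar z\tilde u}=e^{tu\tilde u}$. Averaging over $\mathcal Z$ therefore produces the factor
$$\exp\Big(-t\sum_{p,q}\Big(\sum_i\psi_i^p\tilde\psi_i^q\Big)\Big(\sum_j\chi_j^p\tilde\chi_j^q\Big)\Big)=\mathbb E\exp\sum_{i,p,q}\big(\Xi_{pq}\psi_i^p\tilde\psi_i^q-\overline{\Xi_{pq}}\,\chi_i^p\tilde\chi_i^q\big).$$
Here $\Xi$ is a $2\times2$ matrix of i.i.d. complex Gaussians of variance $t$. The variable $\xi=\|\Xi\|_F^2$ has the stated law.

Given $\Xi$, the top coefficient factorizes over $i$, up to sign. Factor $i$ is a Pfaffian, that is, a signed sum over perfect matchings of the eight generators with index $i$. Group the matchings by the number of edges that join a plain generator to a tilded one.

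- **No such edge.** These terms sum to $\pm(\omega_i+bA_i)(\omega_i+\tilde b\tilde A_i)$.
- **Two edges, both of type $\psi\tilde\psi$ or both of type $\chi\tilde\chi$.** Since $|\Xi_{11}\Xi_{22}|+|\Xi_{12}\Xi_{21}|\le\xi/2$, their total modulus is at most $(|A_i\tilde A_i|+b\tilde b)\xi/2\le b\tilde b\,\xi$.
- **One edge of each type.** The remaining generators can be matched only if the two edges have the same indices $(p,q)$. Their total modulus is at most $\omega_i\sum_{p,q}|\Xi_{pq}|^2=\omega_i\xi$.
- **Four edges.** Their total modulus is at most $(\xi/2)^2$.

Adding these bounds proves the lemma. ∎

### B.4 Proof of Proposition 4.2

All norms and inner products have index $(t)$. For $\xi$ as above and $1\le n\le4$,
$$\mathbb E\big[\xi^ne^{(1-\delta)\xi/t}\big]\le C\delta^{-4-n}.\tag{12}$$
Setting a variable to its value at $\theta$ deletes Taylor monomials, so it cannot increase a norm.

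**Diagonal statistics.** Let $j,l\le d$, $a=a_{jj}$ and $\tilde a=a_{ll}$. Apply Lemma B.2 to the first $d$ columns, with $b=\sqrt a$, $A_i=\sqrt a$ for $i\ne j$, and $A_j=-\omega_j/\sqrt a$. Choose $\tilde b,\tilde A$ likewise for $l$. The two determinants are then the numerators of $g_{jj}$ and $g_{ll}$.

Let $\lambda_i=\sqrt{(\omega_i+a)(\omega_i+\tilde a)}$, so that $\lambda_i\ge\omega_i+b\tilde b\ge\omega_i+\kappa\ge1$. In the lemma:

- a factor with $i\notin\{j,l\}$ is at most $(\lambda_i+\xi/2)^2\le\lambda_i^2e^{\xi/\lambda_i}$;
- a factor with $i\in\{j,l\}$ has no constant term and is at most $\lambda_i(\xi+\xi^2)$.

Also $\sum_{i\notin\{j,l\}}1/\lambda_i\le(1-\delta)/t$. If $j=l$, then $\lambda_j\le2a$, and (12) gives
$$\|g_{jj}\|^2\le C\delta^{-6}a_{jj}.\tag{13}$$
If $j\ne l$, the two denominators in (7) multiply to $(\omega_j+\omega_l+\kappa)^2\prod_{i\ne j,l}\lambda_i^2$, while $\lambda_j\lambda_l\le2(\omega_j+\omega_l+\kappa)^2$. Therefore
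$$|\langle g_{jj},g_{ll}\rangle|\le C\delta^{-8}.\tag{14}$$

For $j>d$, keep the columns $[d]\cup\{j\}$ and append a row of new variables centered at zero. This can only increase the norm, and the same calculation with $n=d+1$ proves (13). Such a $g_{jj}$ is homogeneous of degree two in column $j$, which is centered at zero and appears in no other diagonal statistic. It is therefore orthogonal to all of them.

**Off-diagonal statistics.** Let $j<l$, so that $\omega_j\ge\omega_l$ and $a:=a_{jl}=a_{jj}$. Write $X_j$ for a column of $X$, and $X_T$ for the columns in $T=[d]\setminus\{j,l\}$. Define the polynomials
$$D=\frac{\det(X_T^\top X_T+aI)}{\prod_{i\in T}(\omega_i+a)},\qquad M=D\,\big(I-X_T(X_T^\top X_T+aI)^{-1}X_T^\top\big).$$
Then $g_{jl}=X_j^\top MX_l$. Compare it with $h=X_j^\top MX_j-\omega_jD$. Expanding in columns $j$ and $l$, and omitting terms with a zero coefficient,
$$\begin{aligned}\|g_{jl}\|^2&=t^2\|M\|^2+t\omega_j\|Me_j\|^2+t\omega_l\|Me_l\|^2+\omega_j\omega_l\|M_{jl}\|^2,\\ \|h\|^2&=2t^2\|M\|^2+4t\omega_j\|Me_j\|^2+\omega_j^2\|M_{jj}-D\|^2.\end{aligned}$$
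If $l>d$, then $\omega_l=0$ and $h=g_{jj}$, so $\|g_{jl}\|\le\|g_{jj}\|$.

If $l\le d$, rotations of rows $j,l$ fix the center of $X_T$. So $\|Mu\|$ and $\|u^\top Mu-D\|$ do not depend on the unit vector $u\in\operatorname{span}(e_j,e_l)$. Polarization gives $\|M_{jl}\|\le\|M_{jj}-D\|$, and hence $\|g_{jl}\|\le\|h\|$.

To bound $h$, form $g_{jj}$ for the center with $s_l$ replaced by $0$. Setting column $l$ to zero turns it into $h$. The proof of (13) still applies to this center, because the new term $1/\lambda_l=1/a$ is at most $1/(\omega_l+\kappa)$. In all cases, then, $\|g_{jl}\|^2\le C\delta^{-6}a_{jl}$.

**Summation.** We have $g_{jl}=g_{lj}$ and $g_{jl}(X\sigma)=\sigma_{jj}\sigma_{ll}\,g_{jl}(X)$. By (11), the statistics with $j<l$ are orthogonal to each other and to the diagonal ones. With (13) and (14),
$$\|g_B\|^2\le C\delta^{-8}\Big[\sum_{j,l}a_{jl}B_{jl}^2+\Big(\sum_{j\le d}|B_{jj}|\Big)^2\Big].$$
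Since $\sum_{j\le d}1/a_{jj}\le1$, Cauchy–Schwarz bounds the second term by the first. ∎

## C Two-Sided Amplification Bounds for Linear Generators

### C.1 Proof of Theorem 5.1

Let $f$ be an invariant polynomial with heat transform $g(X)=G(X^\top X)$. Let $B$ be the symmetric gradient of $G$ at $\theta^\top\theta$. Then $\nabla g(\theta)=2\theta B$, and (5) gives $\mathbb E[fS]=\langle B,\dot\Omega\rangle$.

The definition of the norm gives $\frac d{du}\|g\|_{(u)}^2=\|\nabla g\|_{(u)}^2$. Apply Proposition 4.1 to each column of $\nabla g$ and integrate over $u\in(0,t)$:
$$\|g\|_{(t)}^2\ge4\sum_{l\le d}\sum_{j\le k}\Phi_l(t)B_{lj}^2=2\sum_{j,l}(\Phi_j(t)+\Phi_l(t))B_{jl}^2 .$$
For fixed $G$, both sides are continuous in the singular values, by (10) and dominated convergence. So the inequality also holds when $\omega_d=0$.

By Cauchy–Schwarz and (6), $\mathbb E[fS]^2$ is at most $\|f\|_{1+t}^2$ times the right side of (8). Density and $L^p$ duality prove (8).

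Now take $t=1/(p-1)$. By (10), $\Phi_l(t)\ge t^2(\omega_l+m_l/2)$ for $l\le d$.

For part 1 we may assume $\theta\ne0$. Then $m_l\ge(d-1)\omega_l/r(\theta)^2$. With the convention $H_{jl}=0$ for $j>d$,
$$\dot\Omega_{jl}^2=(s_jH_{jl}+s_lH_{lj})^2\le(\omega_j+\omega_l)(H_{jl}^2+H_{lj}^2).$$
Substituting in (8) gives part 1. For part 2, use instead $m_l\ge d-k$ for $l\le k$.

Finally, $g(X)=\langle B,X^\top X-\theta^\top\theta\rangle$ has $\|g\|_{(1)}^2=4\|\theta B\|_F^2+2d\|B\|_F^2$. Then (5), Cauchy–Schwarz and (2) give $I(\theta)[H]\ge\mathcal Q_d(\theta;\dot\Omega)$. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** Put $t=1-\varepsilon/3$ and $t'=1-2\varepsilon/3$. For $l\le d$ and $u\in[t',t]$, (10) gives $2\phi_l(u)\ge1$, and hence $2\phi_l(u)\ge\kappa_u\ge\kappa_{t'}$. Thus $\Phi_l(t)\ge\varepsilon\kappa_{t'}/6$. Also $\Phi_l(t)\ge\omega_l/2$ for every $l$. Whenever $\min(j,l)\le d$, it follows that
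$$\omega_j+\omega_l+\kappa_{t'}\le\frac7\varepsilon\big(\Phi_j(t)+\Phi_l(t)\big).$$
By (8),
$$\|S\|_{1+1/t}^2\le\frac7\varepsilon\,\mathcal Q_{\kappa_{t'}(\theta)}(\theta;\dot\Omega).\tag{15}$$
The upper bound follows, since $1+1/t\ge2$ and $\kappa_{t'}\ge\kappa_{1-\varepsilon}$.

**Lower bound.** For any $\kappa\ge\kappa_{1+\varepsilon}(\theta)$, Proposition 4.2 applies with $t=1+\varepsilon/2$ and $\delta=\varepsilon/3$. Let $f_B$ be the polynomial whose heat transform is $g_B$. By (6),
$$\|f_B\|_{2+\varepsilon/2}^2\le C\varepsilon^{-8}\sum_{j,l}a_{jl}B_{jl}^2.\tag{16}$$

Suppose $X^\top X=\theta^\top\theta+E$. For a given pair $(j,l)$, put $\Lambda=\operatorname{diag}(\omega_i+a_{jl})_{i\in T}$ and $\tilde E=\Lambda^{-1/2}E_{TT}\Lambda^{-1/2}$. If $\|\tilde E\|_F<1$, the Schur complement formula gives
$$g_{jl}(X)=\det(I+\tilde E)\Big(E_{jl}-E_{jT}\Lambda^{-1/2}(I+\tilde E)^{-1}\Lambda^{-1/2}E_{Tl}\Big).\tag{17}$$
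In particular, $g_B(\theta)=0$ and $\langle\nabla g_B(\theta),H\rangle=\langle B,\dot\Omega\rangle$. Take $\kappa=\kappa_{1+\varepsilon}(\theta)$ and $B_{jl}=\dot\Omega_{jl}/a_{jl}$. Then (5), Cauchy–Schwarz and (16) yield
$$I(\theta)[H]\ge c\,\varepsilon^8\sum_{j,l}\dot\Omega_{jl}^2/a_{jl}\ge c\,\varepsilon^8\mathcal Q_\kappa(\theta;\dot\Omega).\qquad∎$$

### C.3 Proof of Theorem 5.3

For $\kappa\ge1$ and $\|\theta-\theta'\|_F\le\Delta$, we have $\|\theta'B\|_F\le\|\theta B\|_F+\Delta\|B\|_F$. By (2),
$$\mathcal Q_\kappa(\theta;\cdot)\le(1+\sqrt2\Delta)^2\mathcal Q_\kappa(\theta';\cdot).\tag{18}$$

Replace $v$ by the matrix $Uv$, $U\in O(d)$, that is closest to $w$. This preserves $P_v$, $E$ and the bound $\Delta$, and it makes $vw^\top$ symmetric positive semidefinite. Put $H=v-w$, $\theta_s=w+sH$ and $\bar\theta=\theta_{1/2}$. Then
$$E=\bar\theta^\top H+H^\top\bar\theta,\qquad\dot\Omega_s=E+(2s-1)H^\top H.$$

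**Upper bound.** Let $\kappa=\kappa_{1-\varepsilon}(w)$, and take $t,t'$ as in (15).

*Step 1: the width along the path.* Put $\delta=\varepsilon/3$ and $\kappa'=\kappa_{t'}(\theta_s)$. Weyl's inequality gives $\omega_i(\theta_s)\le(1+\delta)(\omega_i(w)+\Delta^2/\delta)$. Hence
$$(1-\varepsilon)\sum_{i\le d}\frac1{\omega_i(w)+\kappa'+\Delta^2/\delta}\le\frac{(1-\varepsilon)(1+\delta)}{t'}\le1.$$
It follows that $\kappa\le\kappa'+\Delta^2/\delta\le(1+3\Delta^2/\varepsilon)\kappa'$. Therefore $\mathcal Q_{\kappa'}(\theta_s;\cdot)\le(1+3\Delta^2/\varepsilon)\mathcal Q_\kappa(\theta_s;\cdot)$.

*Step 2: the term $H^\top H$.* This step is a weighted version of an inequality for aligned factors (Ge et al., 2017). We have
$$vw^\top=\bar\theta\bar\theta^\top-\tfrac14HH^\top+\tfrac12(H\bar\theta^\top-\bar\theta H^\top).$$
Thus $H\bar\theta^\top=\bar\theta H^\top$ and $HH^\top/4\preceq\bar\theta\bar\theta^\top$.

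In singular bases of $\bar\theta$, the first relation reads $\bar s_lH_{jl}=\bar s_jH_{lj}$, where again $H_{jl}=0$ for $j>d$. Lagrange's identity then gives $E_{jl}^2=(\bar\omega_j+\bar\omega_l)(H_{jl}^2+H_{lj}^2)$. The function $\zeta(x)=x/(x+\kappa)$ is operator monotone, so
$$\begin{aligned}\mathcal Q_\kappa(\bar\theta;E)&=\sum_{j,l}H_{jl}^2\,\zeta(\bar\omega_j+\bar\omega_l)\ge\operatorname{tr}\big(HH^\top\zeta(\bar\theta\bar\theta^\top)\big)\\&\ge\operatorname{tr}\big(HH^\top\zeta(HH^\top/4)\big)\ge\frac{\|H^\top H\|_F^2}{\Delta^2+4\kappa}.\end{aligned}$$
Together with (18), this gives
$$\mathcal Q_\kappa(\theta_s;\dot\Omega_s)\le2\mathcal Q_\kappa(\theta_s;E)+\frac{\|H^\top H\|_F^2}\kappa\le(6+\Delta^2)(1+\sqrt2\Delta)^2\mathcal Q_\kappa(w;E).$$

*Step 3: integration.* Apply (4) with $p=1+1/t$, for which $q\le6/\varepsilon$. By (15) and the two previous steps,
$$D_\alpha(P_v,P_w)\le\frac{7\alpha}{2\varepsilon}e^{3\alpha^2\Delta^2/\varepsilon}\Big(1+\frac{3\Delta^2}\varepsilon\Big)(6+\Delta^2)(1+\sqrt2\Delta)^2\,\mathcal Q_\kappa(w;E).$$
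The prefactor is at most $K\alpha$.

**Lower bound.** Assume $E\ne0$. Center the construction (7) at $\theta=w$, and write $\mathcal Q=\mathcal Q_{\kappa_{1+\varepsilon}(w)}(w;E)$.

*Step 1: the test.* Let $\nu^2=\sum_{j,l}E_{jl}^2/a_{jl}$, which decreases continuously to zero as $\kappa$ grows. Choose the smallest $\kappa\ge\kappa_{1+\varepsilon}(w)$ for which $\nu\le1/8$. Then $\nu^2\ge\min\{\mathcal Q,1/64\}$.

Since $\langle B,E\rangle=2\langle\bar\theta B,H\rangle$ for symmetric $B$, (2) gives $\mathcal Q_{\kappa_{1+\varepsilon}(w)}(\bar\theta;E)\le\Delta^2$. By (18), $\mathcal Q\le(1+\sqrt2\Delta)^2\Delta^2$. Consequently
$$\nu^2\ge c\,e^{-\Delta^2}\mathcal Q.\tag{19}$$
Take $B_{jl}=E_{jl}/a_{jl}$ and $f=f_B$. Then $\mathbb E_wf=g_B(w)=0$, and (16) gives $\|f\|_{2+\varepsilon/2}^2\le C\varepsilon^{-8}\nu^2$.

*Step 2: its mean under $P_v$.* We use (17) at $X=v$. Since $\Lambda_i\ge a_{ii}\ge1$, we have $\Lambda_i\Lambda_{i'}\ge a_{ii'}$. With $\sum_{i\le d}1/a_{ii}\le1$, this gives
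$$\|\tilde E\|_F\le\nu,\qquad|\operatorname{tr}\tilde E|\le\sum_{i\le d}|E_{ii}|/a_{ii}\le\nu .$$
Hence $|\log\det(I+\tilde E)|\le\nu+\nu^2$, and the determinant lies in $[0.8,1.2]$. Also $\|(I+\tilde E)^{-1}\|_{\rm op}\le8/7$.

Put $\nu_j^2=\sum_iE_{ij}^2/a_{ij}$, so that $\sum_j\nu_j^2=\nu^2$. Because $\Lambda_i\ge\max\{a_{ij},a_{il}\}$, the subtracted term in (17) has modulus at most $\frac87\nu_j\nu_l$. Using $\|B\|_F\le\nu$,
$$\mathbb E_vf=g_B(v)\ge0.8\,\nu^2-1.4\sum_{j,l}|B_{jl}|\nu_j\nu_l\ge0.8\,\nu^2-1.4\,\nu^3\ge\nu^2/2 .$$

*Step 3: from the test to the divergence.* Let $L=dP_v/dP_w$. For $x>0$, Taylor's formula gives
$$(x-1)^2\le\frac2{\alpha(\alpha-1)}\big(x^\alpha-1-\alpha(x-1)\big)(1+x^{2-\alpha}).$$
Since $\mathbb E_vf=\mathbb E_w[(L-1)f]$, Cauchy–Schwarz yields
$$(\mathbb E_vf)^2\le\frac{2(\mathbb E_wL^\alpha-1)}{\alpha(\alpha-1)}\,\mathbb E_w\big[f^2(1+L^{2-\alpha})\big].$$
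Post-processing and $e^x-1\le xe^x$ give $\mathbb E_wL^\alpha-1\le(\alpha-1)D_\alpha(P_v,P_w)\,e^{\alpha^2\Delta^2/2}$.

The ratio $L$ is a conditional expectation of a Gaussian likelihood ratio. By Jensen's inequality, $\mathbb E_wL^\lambda\le e^{|\lambda(\lambda-1)|\Delta^2/2}$ for every real $\lambda$. Take $q=(4+\varepsilon)/\varepsilon$. Since $|2-\alpha|\le\alpha$, we get $\|L^{2-\alpha}\|_q\le e^{q\alpha^2\Delta^2}$. Hölder's inequality now gives
$$\frac{\nu^4}4\le\frac{4D_\alpha(P_v,P_w)}\alpha\,e^{(q+1)\alpha^2\Delta^2}\cdot C\varepsilon^{-8}\nu^2 .$$
Combining this with (19) proves the lower bound. ∎

### C.4 Proof of Corollary 5.4

For the first choice of $\mu$, use the segment from $w$ to $v$. The function $r(\cdot)$ is a norm, so it is at most $r$ on the segment.

For the second choice, let $\tau>0$ and use
$$\theta_s=\big((1-s)w^\top w+s\,v^\top v+\tau I\big)^{1/2},$$
completed by zero rows. Here $\dot\Omega_s=E$. The denominator in (2) is affine and increasing in $\theta^\top\theta$, so $\mathcal Q_{d-k}(\theta_s;E)\le\mu^2$.

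In both cases Theorem 5.1 gives $\|S_s\|_p\le(p-1)\mu$ for $p\ge2$. The numbers $(p-1)^p/p!$ start at $1/2$ for $p=2$. Their successive ratios are $\frac{p^2}{p^2-1}(1+\frac1{p-1})^{p-1}\le3$. For $0<u\le\alpha$, therefore,
$$\psi_s(u)\le\sum_{p\ge2}\frac{(p-1)^p}{p!}(u\mu)^p\le\frac{u^2\mu^2}{2(1-3\alpha\mu)}.$$
Apply (3). In the second case, let $\tau\to0$ and use the lower semicontinuity of $D_\alpha$ under weak convergence (van Erven and Harremoës, 2014). ∎

### C.5 Proof of Corollary 6.1

Suppose $\rho<1$ and take $\varepsilon=(1-\rho)/2$. By (1), $\kappa_{1-\varepsilon}(w)\ge\varepsilon d$. Theorem 5.3 and $\mathcal Q_\kappa(w;E)\le\|E\|_F^2/(2\kappa)$ give part 1.

In part 2, $\mathcal Q_\kappa(w;E)=(2\Delta+\Delta^2)^2/(2(2+\kappa))$, and $\|w\|_F^2\le\rho d^2$ for large $d$. If $\rho<1$, both widths lie in $[\varepsilon d,2d]$, so $\eta=\Theta(1/d)$.

If $\rho>1$, choose $\varepsilon\le1/2$ with $1+\varepsilon<\rho$. Since $\sum_{i\le d}(\omega_i+\kappa)^{-1}\le1/\rho+1/\kappa$, the width $\kappa_{1+\varepsilon}(w)$ is bounded independently of $d$. Theorem 5.3 bounds $\eta$ away from zero, and post-processing gives $\eta\le1$. ∎
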